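\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{\bf Mixture versus Single-Cohort Benchmarks for the AUC: A Sharp Bound under Covariate Shift with Equal Event Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The area under the ROC curve (AUC) can be benchmarked to each of $K$ validation cohorts in turn, or to their mixture. For a mean, the mixture value would be the average of the single-cohort values. We ask how far the AUC can depart from this rule, given the covariate shift between the cohorts. Suppose the cohorts have equal event rates and share the conditional law of response and biomarker given covariates. We prove that the departure is at most $c_K\rho_1\rho_0$, where $\rho_1$ and $\rho_0$ are the maximal correlations between covariates and cohort membership among responders and non-responders, and
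\[
c_K=\frac1{2K}\sum_{j=1}^{K-1}\frac1{\sin(\pi j/K)} .
\]
The bound holds for every continuous biomarker and in every covariate dimension. For every $K$ and all mixing weights, it is attained when the correlations are small enough. Uniformly in $K$ and in an upper bound $r$ on the two correlations, the worst departure is $r^2\{\pi^{-1}\log\min(K,r^{-2})+O(1)\}$. A biomarker that is uninformative in the mixture can exceed chance by this much in every cohort. Unequal event rates are covered by a further bound, whose additional term we do not claim to be sharp. The main tool is a sharp inequality for partial sums of the singular values of the centered Mann--Whitney kernel.
\end{abstract}

\section{Introduction}\label{sec:intro}

The AUC of a biomarker depends on the patients in whom it is measured, so AUCs from different studies should be compared in a common population. \citet{Liu2025} call this benchmarking and develop weighting and outcome-modeling estimators for it. In their comparison of two lung cancer trials they use three benchmarks: the first trial's population, the second trial's population, and the mixture of the two.

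For a risk difference the third analysis would be redundant, since it would be a weighted average of the other two. For the AUC it is not, because the mixture also compares responders from one cohort with non-responders from another. How much can the mixture benchmark differ from the average of the single-cohort benchmarks? How much covariate shift does it take for the two to favor different biomarkers? A benchmark should be chosen before biomarker values are examined, so we look for answers that do not involve the biomarker's distribution.

That pooled and stratified AUCs differ is well known \citep{Janes2008,vanKlaveren2014}. \citet{Kallus2019} decompose the pooled AUC into within-group and cross-group terms, and \citet{Thangavelu2007} use nontransitive dice to exhibit paradoxes of stratified Mann--Whitney effects. Work on transport concerns identification and estimation in one given target population \citep{Li2023,Mao2026}; the second of these papers notes that same-covariate comparisons do not identify a pairwise target estimand. Closest to our question, \citet{Movahhedrad2026} study when an AUC comparison survives a change in group proportions, using within-group AUCs and information on the groups' score distributions. Our input is instead the dependence of cohort membership on covariates, a quantity already used to describe case-mix differences \citep{Debray2015}. We know of no earlier sharp bound in these terms.

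Our first contribution is such a bound for cohorts with equal event rates. It has the best constant $c_K$ for every number of cohorts, and for small shifts it gives the exact margin that protects an averaged comparison against reversal in the mixture. The bound is quadratic in the size of the shift, although a single cohort's AUC can move linearly. Second, again for equal event rates, we find the worst case for all $K$ and all shift sizes, up to an additive constant in its logarithmic factor. Third, we extend the upper bound to unequal event rates.

The logarithm has a classical source, the growth of the triangular truncation of matrices \citep{Kwapien1970,Gohberg1970}. For that operation \citet{Angelos1992} found the leading coefficient $1/\pi$, and \citet{Mathias1993} obtained exact trigonometric sums for closely related multipliers of a given \emph{size}. In our problem the kernel has unbounded size, and the number of cohorts restricts only a \emph{rank}. The new mathematical step is to show that restricting the rank gives exactly the same constant as restricting the size. For two cohorts this is a classical Lyapunov-type bound on the first periodic eigenvalue of a string \citep[see][]{Krein1955}. For general $K$ we truncate the Hill discriminant of the string and use the conformal-mapping idea of \citet{Marchenko1975}.

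Section~\ref{sec:setup} gives the notation and assumptions, and Section~\ref{sec:methods} states the bounds. Section~\ref{sec:num} works through examples, and Section~\ref{sec:conclusion} discusses limitations. All proofs are in the Supplementary Material.

\section{Basic Setup}\label{sec:setup}

\subsection{Problem Settings and Notations}

A subject from the mixture population has covariates $\bX$, a binary response $D$, a real biomarker $Y$ and a cohort label $S\in\{1,\dots,K\}$, with $K\ge2$. Write
\[
w_k=\Pr(S=k),\qquad \pi_k(\bX)=\Pr(S=k\mid\bX),\qquad p_k=\Pr(D=1\mid S=k)
\]
for the mixing weights, sampling scores and event rates, and let $p=\Pr(D=1)$. We say that \emph{event rates are equal} if $p_k=p$ for all $k$. This does not require the response to be independent of the covariates.

Let $F_{dk}$ be the law of $Y$ given $D=d$ and $S=k$, and let $F_d$ be its law given $D=d$. The same symbols denote distribution functions. For a probability measure $\mu$, $L_0^2(\mu)$ is the space of square-integrable functions with mean zero.

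\subsection{Estimands and Assumptions}

The AUCs in cohort $k$ and in the mixture are
\[
\tau_k=\iint \I(y>y')\,dF_{1k}(y)\,dF_{0k}(y'),\qquad
\tau_0=\iint \I(y>y')\,dF_{1}(y)\,dF_{0}(y').
\]
We compare $\tau_0$ with the average
\[
\bar\tau=\frac{\sum_k w_kp_k(1-p_k)\tau_k}{\sum_k w_kp_k(1-p_k)},
\]
which is $\sum_kw_k\tau_k$ when event rates are equal. We call $\bar\tau-\tau_0$ the \emph{gap}. The following assumptions are in force throughout, and all our examples satisfy them.

\begin{assumption}[Nondegeneracy]\label{as1}
For every $k$, $w_k>0$ and $0<p_k<1$. The functions $F_1$ and $F_0$ are continuous.
\end{assumption}

\begin{assumption}[Common Response Model]\label{as2}
$D\indep S\mid\bX$.
\end{assumption}

\begin{assumption}[Common Biomarker Model]\label{as3}
$Y\indep S\mid(\bX,D)$.
\end{assumption}

Assumptions~\ref{as2} and~\ref{as3} are the $K$-cohort versions of the exchangeability conditions of \citet{Liu2025}. In benchmarking they hold by construction, one study at a time. That study's conditional law of $(D,Y)$ given $\bX$ is combined with the covariate law of cohort $k$, and $p_k$ and $\tau_k$ are then its event rate and AUC benchmarked to that cohort.

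We measure covariate shift by maximal correlation \citep{Renyi1959}. Let $\rho^2$ be the largest eigenvalue of the $K\times K$ matrix
\begin{equation}\label{eq:cov}
\left[\frac{\operatorname{Cov}\{\pi_k(\bX),\pi_l(\bX)\}}{\sqrt{w_kw_l}}\right]_{k,l}.
\end{equation}
It is the largest fraction of the variance of a function of $S$ that the covariates explain. For two cohorts, $\rho^2=\operatorname{Var}\{\pi_1(\bX)\}/(w_1w_2)$ is the $R^2$ of the true sampling model.

When event rates are equal we also use \eqref{eq:cov} with covariances taken given $D=d$. Denote its $K-1$ largest eigenvalues by $\rho_{d1}^2\ge\dots\ge\rho_{d,K-1}^2$; the remaining one is zero. The numbers $\rho_{dj}\ge0$ are the canonical correlations of $\bX$ and $S$ in response group $d$, and $\rho_d=\rho_{d1}$ is the maximal correlation there.

\section{Methods}\label{sec:methods}

\subsection{Two Cohorts}

With two cohorts the worst case is elementary, and it can be found for each given pair of covariate distributions.

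\begin{proposition}\label{prop:two}
Let $K=2$ and fix a law of $(\bX,D,S)$ with equal event rates. Let $V_d\in[0,1]$ be the total variation distance between the two cohorts' laws of $\bX$ given $D=d$. The maximum of $|\bar\tau-\tau_0|$ over all biomarkers is $w_1w_2V_1V_0$.
\end{proposition}

The maximizing biomarker takes its values in four intervals, occupied alternately by non-responders and responders. With more cohorts there are $K-1$ directions of shift, and a single ordering of the subjects has to exploit them all at once. The next result determines how well this can be done.

\subsection{The Sharp Constant for $K$ Cohorts}

Put $c_1=0$ and
\[
c_K=\frac1{2K}\sum_{j=1}^{K-1}\frac1{\sin(\pi j/K)},\qquad
\rho_*=\Big\{(K-1)\Big(\frac1{\min_kw_k}-1\Big)\Big\}^{-1/2}.
\]
For equal weights, $\rho_*=1/(K-1)$. Since $1/\sin x-1/x-1/(\pi-x)$ is bounded on $(0,\pi)$,
\begin{equation}\label{eq:cKasymp}
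c_K=\pi^{-1}\log K+O(1).
\end{equation}

\begin{theorem}\label{thm:main}
(i) If event rates are equal, then
\begin{equation}\label{eq:main}
|\bar\tau-\tau_0|\le\sum_{j=1}^{K-1}(c_{j+1}-c_j)\rho_{1j}\rho_{0j}\le c_K\,\rho_1\rho_0 .
\end{equation}
(ii) Fix $K$, the weights $w_k$, a common event rate $p$, and $\rho_1,\rho_0\in(0,\rho_*)$. There is a model with these parameters, finitely many covariate values and strictly positive sampling scores in which $\bar\tau-\tau_0=c_K\rho_1\rho_0$. In this model $\tau_0$ can be given any value within $1/(2K)$ of $1/2$.
\end{theorem}

The proof is in Section~\ref{app:main}. The middle expression in \eqref{eq:main} charges each direction of shift separately. If the sampling scores vary in only $m$ linearly independent directions, then $c_K$ can be replaced by $c_{m+1}$.

\begin{corollary}\label{cor:rev}
Consider two biomarkers for the same response, with equal event rates. Let $\Delta_k$ and $\Delta_0$ be the differences between their AUCs in cohort $k$ and in the mixture. If $\sum_kw_k\Delta_k>2c_K\rho_1\rho_0$, then $\Delta_0>0$. For the parameters in Theorem~\ref{thm:main}(ii) and any $\delta<2c_K\rho_1\rho_0$, there is a model with $\sum_kw_k\Delta_k>\delta$ and $\Delta_0<0$.
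\end{corollary}

\begin{remark}\label{rem:variants}
In the extremal model the covariates determine the response and $\tau_0$ is near $1/2$. The logarithmic growth depends on neither feature. For sufficiently small correlations, the ratio $(\bar\tau-\tau_0)/(\rho_1\rho_0)$ can be
\begin{enumerate}
\item[(a)] arbitrarily close to $c_K$ with a response that is not determined by $\bX$;
\item[(b)] equal to $c_K/2$ with a response that is independent of $\bX$;
\item[(c)] equal to $\sqrt{2(1-\tau_0)}\,c_K$ for any prescribed $\tau_0\in[1/2,1)$.
\end{enumerate}
\end{remark}

\subsection{A Spectral Inequality for the Mann--Whitney Kernel}

Under $F_1\otimes F_0$, the decomposition of \citet{Hoeffding1948} reads
\begin{equation}\label{eq:hoeff}
\I(y>y')=\tau_0+h_1(y)+h_0(y')+h_2(y,y'),
\end{equation}
where $h_1=F_0-\tau_0$ and $h_0=1-F_1-\tau_0$. The kernel $h_2$ has mean zero in each argument. When event rates are equal, the terms $h_1$ and $h_0$ cancel on averaging over cohorts, and the gap comes from $h_2$ alone. Let $H:L_0^2(F_0)\to L_0^2(F_1)$ be the integral operator with kernel $h_2$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values.

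\begin{theorem}\label{thm:spec}
For all continuous $F_1,F_0$ and all $K\ge2$,
\[
\sigma_1+\dots+\sigma_{K-1}\le c_K .
\]
Equality holds when $F_0$ and $F_1$ occupy $2K$ consecutive intervals alternately, with mass $1/K$ on each.
\end{theorem}

The theorem does not follow by maximizing each singular value separately. For example, $\sigma_1=1/4$ is possible, but $\sigma_1=1/\{2K\sin(\pi/K)\}<1/4$ in the equality case above when $K\ge3$.

The proof, in Section~\ref{app:spec}, treats the numbers $\sigma_j^{-2}$ together as zeros of one polynomial. This polynomial has a Chebyshev-like oscillation property, and the property survives deletion of its largest zeros. The truncated polynomial can then be compared with the Chebyshev polynomial of degree $K$.

\subsection{Many Cohorts and Unanimous Verdicts}

The gap is at most one, so at a fixed level of shift the growth in \eqref{eq:cKasymp} must stop mattering at some point. The next theorem locates that point. It also shows that the gap can be present in every cohort simultaneously.

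\begin{theorem}\label{thm:many}
There is an absolute constant $C$ such that the following hold for all $K\ge2$ and $0<r\le1$, with $L=\pi^{-1}\log\min(K,r^{-2})$.

(i) If event rates are equal and $\rho_1,\rho_0\le r$, then $|\bar\tau-\tau_0|\le r^2(L+C)$.

(ii) There is a model with equal weights, equal event rates, $\rho_1,\rho_0\le r$ and all sampling scores in $[1/(2K),3/(2K)]$, in which $F_1=F_0$ and
\[
\tau_k\ge\tfrac12+r^2(L-C)\qquad\text{for every }k=1,\dots,K .
\]
\end{theorem}

In part (ii), which is informative once $L>C$, the biomarker $Y$ beats $-Y$ by at least $2r^2(L-C)$ under every single-cohort benchmark. Yet the two tie in the mixture. Thus unanimity among the cohorts does not reduce the leading term of the margin needed to guarantee a verdict in the mixture. The proof is in Section~\ref{app:many}.

\subsection{Unequal Event Rates}

When event rates differ, the terms $h_1$ and $h_0$ in \eqref{eq:hoeff} no longer cancel. Let
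\[
\eta^2=\frac{\sum_kw_k(p_k-p)^2}{p(1-p)}<1
\]
be the fraction of the variance of $D$ explained by cohort membership.

\begin{theorem}\label{thm:unequal}
For arbitrary event rates, $\eta\le\rho$ and
\[
|\bar\tau-\tau_0|\le\frac{c_K\rho^2+\rho\eta}{2\sqrt{p(1-p)}\,(1-\eta^2)} .
\]
For every $K$, all weights, every $p$ and all sufficiently small $\rho>0$, equality holds in some model with $\eta=0$.
\end{theorem}

The bound is still quadratic in the shift, and its coefficient $c_K$ cannot be lowered. It requires only the sampling scores and the event rates. The proof is in Section~\ref{app:unequal}.

\subsection{Practical Guidance}

Table~\ref{tab:c} lists some values of $c_K$. For up to twenty cohorts with equal event rates, the gap never exceeds $\rho_1\rho_0$. For two cohorts it never exceeds a quarter of that. Two studies with different response models are handled by bounding each study's gap and adding the bounds.

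The correlations refer to the true sampling scores. A working model that omits relevant terms may understate them. In particular, agreement of the first two covariate moments does not imply that they are small.

\begin{table}[ht]
\centering
\caption{The sharp constant $c_K$}\label{tab:c}
\begin{tabular}{lcccccc}
\toprule
$K$&2&3&4&5&10&20\\
\midrule
$c_K$&0.250&0.385&0.479&0.551&0.772&0.993\\
\bottomrule
\end{tabular}
\end{table}

\section{Numerical Illustration}\label{sec:num}

The following are population calculations. First take two equally weighted cohorts with a response independent of the covariates. Let the covariates be normal with a common covariance matrix, and let the cohort means be at Mahalanobis distance $\delta$. Then $V_1=V_0=2\Phi(\delta/2)-1$. By Proposition~\ref{prop:two}, the largest gap over all biomarkers is $0.0016$ at $\delta=0.2$ and $0.0097$ at $\delta=0.5$. For two cohorts this similar, the mixture benchmark adds little to the other two.

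Table~\ref{tab:ex} gives an extremal model with three equally weighted cohorts and equal event rates. There are six covariate strata, whose biomarker values lie in disjoint intervals ordered as $N_1<R_1<N_2<R_2<N_3<R_3$. Here $\rho_1=1/4$ and $\rho_0=1/(2\sqrt3)$. The gap is $25/36-2/3=1/36$, which equals $c_3\rho_1\rho_0$ and exceeds the value $\rho_1\rho_0/4$ that two cohorts would allow.

\begin{table}[ht]
\centering
\caption{Stratum probabilities within each response group in an extremal model}\label{tab:ex}
\begin{tabular}{lccccccc}
\toprule
&\multicolumn{3}{c}{Non-responders}&\multicolumn{3}{c}{Responders}&\\
&$N_1$&$N_2$&$N_3$&$R_1$&$R_2$&$R_3$&AUC\\
\midrule
Cohort 1&1/2&1/6&1/3&1/2&1/4&1/4&2/3\\
Cohort 2&1/3&1/2&1/6&1/4&1/2&1/4&3/4\\
Cohort 3&1/6&1/3&1/2&1/4&1/4&1/2&2/3\\
Mixture&1/3&1/3&1/3&1/3&1/3&1/3&2/3\\
\bottomrule
\end{tabular}
\end{table}

Now let a random fraction $13/24$ of stratum $N_1$ have biomarker values above all others. The gap is unchanged, but $\bar\tau=37/72$ and $\tau_0=35/72$ fall on opposite sides of chance.

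\section{Conclusion and Discussion}\label{sec:conclusion}

With equal event rates, the mixture benchmark differs from the average single-cohort benchmark by at most $c_K\rho_1\rho_0$, and no smaller constant is valid. The choice between the two therefore matters little for a few similar cohorts. Many directions of shift can reinforce one another, but only logarithmically.

Several constants remain undetermined. When a correlation exceeds $\rho_*$, the upper bound is still valid, but we do not prove that it is attained; Theorem~\ref{thm:many} gives the worst case only up to $O(r^2)$. For a response independent of the covariates, we have placed the best constant for general $K$ only between $c_K/2$ and $c_K$. We have not shown that the terms involving $\eta$ in Theorem~\ref{thm:unequal} are optimal. Finally, all our statements concern estimands. Using them with fitted sampling scores requires separate control of estimation error.

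\begin{thebibliography}{99}
\bibitem[Angelos et~al.(1992)]{Angelos1992} Angelos, J. R., Cowen, C. C. and Narayan, S. K. (1992). Triangular truncation and finding the norm of a Hadamard multiplier. \emph{Linear Algebra Appl.} 170, 117--135.
\bibitem[Debray et~al.(2015)]{Debray2015} Debray, T. P. A., Vergouwe, Y., Koffijberg, H., Nieboer, D., Steyerberg, E. W. and Moons, K. G. M. (2015). A new framework to enhance the interpretation of external validation studies of clinical prediction models. \emph{J. Clin. Epidemiol.} 68, 279--289.
\bibitem[Donoghue(1974)]{Donoghue1974} Donoghue, W. F. (1974). \emph{Monotone Matrix Functions and Analytic Continuation}. Springer.
\bibitem[Gohberg and Krein(1970)]{Gohberg1970} Gohberg, I. C. and Krein, M. G. (1970). \emph{Theory and Applications of Volterra Operators in Hilbert Space}. American Mathematical Society.
\bibitem[Hoeffding(1948)]{Hoeffding1948} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.
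\bibitem[Horn(1950)]{Horn1950} Horn, A. (1950). On the singular values of a product of completely continuous operators. \emph{Proc. Natl. Acad. Sci. USA} 36, 374--375.
\bibitem[Janes and Pepe(2008)]{Janes2008} Janes, H. and Pepe, M. S. (2008). Adjusting for covariates in studies of diagnostic, screening, or prognostic markers: an old concept in a new setting. \emph{Am. J. Epidemiol.} 168, 89--97.
\bibitem[Kallus and Zhou(2019)]{Kallus2019} Kallus, N. and Zhou, A. (2019). The fairness of risk scores beyond classification: bipartite ranking and the xAUC metric. \emph{Advances in Neural Information Processing Systems} 32.
\bibitem[Krein(1955)]{Krein1955} Krein, M. G. (1955). On certain problems on the maximum and minimum of characteristic values and on the Lyapunov zones of stability. \emph{Amer. Math. Soc. Transl. (2)} 1, 163--187.
\bibitem[Kwapie\'n and Pe{\l}czy\'nski(1970)]{Kwapien1970} Kwapie\'n, S. and Pe{\l}czy\'nski, A. (1970). The main triangle projection in matrix spaces and its applications. \emph{Studia Math.} 34, 43--68.
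\bibitem[Li et~al.(2023)]{Li2023} Li, B., Gatsonis, C., Dahabreh, I. J. and Steingrimsson, J. A. (2023). Estimating the area under the ROC curve when transporting a prediction model to a target population. \emph{Biometrics} 79, 2382--2393.
\bibitem[Liu et~al.(2025)]{Liu2025} Liu, J., Mao, G. and Wang, X. (2025). An estimand-focused approach for AUC generalization and cross-study benchmarking. arXiv:2511.14992.
\bibitem[Mao(2026)]{Mao2026} Mao, L. (2026). Transportability and efficient estimation of target pairwise treatment effects. arXiv:2612.19622.
\bibitem[Marchenko and Ostrovskii(1975)]{Marchenko1975} Marchenko, V. A. and Ostrovskii, I. V. (1975). A characterization of the spectrum of Hill's operator. \emph{Math. USSR-Sb.} 26, 493--554.
\bibitem[Mathias(1993)]{Mathias1993} Mathias, R. (1993). The Hadamard operator norm of a circulant and applications. \emph{SIAM J. Matrix Anal. Appl.} 14, 1152--1167.
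\bibitem[Movahhedrad et~al.(2026)]{Movahhedrad2026} Movahhedrad, M., Hasani Balyani, H. and Mousavi Davoudi, S. P. (2026). When does an AUROC comparison survive a change in population mix? arXiv:2611.19762.
\bibitem[R\'enyi(1959)]{Renyi1959} R\'enyi, A. (1959). On measures of dependence. \emph{Acta Math. Acad. Sci. Hungar.} 10, 441--451.
\bibitem[Rudin(1959)]{Rudin1959} Rudin, W. (1959). Some theorems on Fourier coefficients. \emph{Proc. Amer. Math. Soc.} 10, 855--859.
\bibitem[Thangavelu and Brunner(2007)]{Thangavelu2007} Thangavelu, K. and Brunner, E. (2007). Wilcoxon--Mann--Whitney test for stratified samples and Efron's paradox dice. \emph{J. Statist. Plann. Inference} 137, 720--737.
\bibitem[van Klaveren et~al.(2014)]{vanKlaveren2014} van Klaveren, D., Steyerberg, E. W., Perel, P. and Vergouwe, Y. (2014). Assessing discriminative ability of risk models in clustered data. \emph{BMC Med. Res. Methodol.} 14, 5.
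\end{thebibliography}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Technical Details of Mathematical Results}

We write $s_j(M)$ for the singular values of a compact operator $M$, in decreasing order. Besides textbook linear algebra, we use three known results.
\begin{enumerate}
\item[(F1)] If $M_1,\dots,M_m$ are compact and their product has finite rank, then $|\tr(M_1\cdots M_m)|\le\sum_js_j(M_1)\cdots s_j(M_m)$. This is the standard consequence of the product inequalities of \citet{Horn1950}.
\item[(F2)] Suppose $g$ is analytic on $\mathbb C\setminus(-\infty,0]$, is real on $(0,\infty)$, and maps the upper half-plane into itself. Then $g$ is concave on $(0,\infty)$. Indeed, the Nevanlinna representation \citep[Chapter II]{Donoghue1974} gives $g''(x)=2\int_{(-\infty,0]}(t-x)^{-3}\,dm(t)$ for a nonnegative measure $m$.
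\item[(F3)] There are signs $\epsilon_j=\pm1$, the Rudin--Shapiro signs, such that $|\sum_{j=1}^n\epsilon_je^{\mathrm ij\theta}|\le5\sqrt n$ for all $n$ and all real $\theta$ \citep{Rudin1959}.
\end{enumerate}

\subsection{Proof of the Spectral Inequality}\label{app:spec}

We begin with a finite version. For probability vectors $\mu,\nu$ on $\{1,\dots,N\}$, define $H_{\mu\nu}:L^2_0(\nu)\to L^2_0(\mu)$ by
\[
(H_{\mu\nu}v)_i=\sum_{j\le i}\nu_jv_j-\text{constant},
\]
with the constant chosen to give $\mu$-mean zero. Its kernel is $\I(i\ge j)$ centered in both arguments.

The polynomial $2-f$ in the first lemma is the Hill discriminant of a discrete periodic string. The lemma is standard Floquet theory, and we include its proof to fix the normalization.

\begin{lemma}\label{lem:hill}
Let all $\mu_i$ and $\nu_i$ be positive. Then $H_{\mu\nu}$ has $N-1$ positive singular values $\sigma_1\ge\dots\ge\sigma_{N-1}$. For uniform $\mu$ and $\nu$ they are the numbers $1/\{2N\sin(\pi j/N)\}$, $1\le j<N$. If $N\ge3$ and
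\[
f(\lambda)=\lambda\prod_{j=1}^{N-1}(1-\lambda\sigma_j^2),
\]
then all roots of $f-s$ are real for every $s\in[0,4]$.
\end{lemma}

\begin{proof}
If $u=H_{\mu\nu}v$, then $u_i-u_{i-1}=\nu_iv_i$ for all $i$, where $u_0=u_N$. The case $i=1$ uses $\sum_j\nu_jv_j=0$. Thus $H_{\mu\nu}$ is invertible and
\[
\|H_{\mu\nu}^{-1}u\|_\nu^2=\sum_{i=1}^N\frac{|u_i-u_{i-1}|^2}{\nu_i}.
\]
Regard the right side as a form on all of $\mathbb C^N$. Its eigenvalues relative to $\sum_i\mu_i|u_i|^2$ are $0$, from the constants, and the numbers $\sigma_j^{-2}$. For uniform weights the discrete Fourier basis gives the eigenvalues $4N^2\sin^2(\pi j/N)$.

Let $Q_\theta$ be the Hermitian matrix of the same form under the convention $u_0=e^{\mathrm i\theta}u_N$. Put $M=\operatorname{diag}(\mu)$ and $\Pi=\prod_i\nu_i$. The matrix $Q_0$ is the Laplacian of a cycle with edge weights $1/\nu_i$. By the matrix-tree theorem, each of its principal minors of order $N-1$ equals $\sum_i\nu_i/\Pi=1/\Pi$. So the coefficient of $\lambda$ in $\det(Q_0-\lambda M)$ is $-\sum_i\mu_i/\Pi=-1/\Pi$. Comparing roots gives $\det(Q_0-\lambda M)=-f(\lambda)/\Pi$.

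In the permutation expansion of $\det(Q_\theta-\lambda M)$, only the two permutations that go once around the cycle depend on $\theta$. Together they contribute $-2\cos\theta/\Pi$. Hence
\[
\det(Q_\theta-\lambda M)=\frac{2-2\cos\theta-f(\lambda)}{\Pi}.
\]
The roots of the left side are the eigenvalues of the Hermitian matrix $M^{-1/2}Q_\theta M^{-1/2}$, so they are real.
\end{proof}

\begin{lemma}[Truncation]\label{lem:trunc}
In the setting of Lemma~\ref{lem:hill}, let $N\ge3$ and $2\le K\le N$, and put
\[
f_K(\lambda)=\lambda\prod_{j=1}^{K-1}(1-\lambda\sigma_j^2).
\]
Then all $K$ roots of $f_K-s$ are real and nonnegative for every $s\in[0,4]$.
\end{lemma}

\begin{proof}
Put $\lambda_0=0$, $\lambda_j=\sigma_j^{-2}$ for $0<j<N$, and $\lambda_N=\infty$. The set where $f>0$ is the union of the intervals $I_m=(\lambda_m,\lambda_{m+1})$ with $m$ even. Of these, $\lfloor N/2\rfloor$ are bounded and could a priori be empty. There is also an unbounded one if $N$ is odd.

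On each of these intervals $(\log f)''<0$, so it contains at most two roots of $f-4$, counted with multiplicity. On the unbounded one $f'>0$, so it contains at most one. These upper limits add up to $N$, and $f-4$ has $N$ real roots. Therefore each bounded $I_m$ with $m$ even contains a point where $f=4$.

Let $m\le K-2$ be even. On $I_m$ each deleted factor $1-\lambda/\lambda_j$, $j\ge K$, lies in $(0,1)$. Hence $f_K\ge f$ on $I_m$, and $f_K$ vanishes at both endpoints. For $0<s<4$ it follows that $f_K-s$ has two roots in $I_m$. This gives $2\lfloor K/2\rfloor$ positive roots. If $K$ is odd, then $f_K(\lambda)\to+\infty$ as $\lambda\to\infty$, which gives one more root beyond $\lambda_{K-1}$. The cases $s=0$ and $s=4$ follow by continuity of roots.
\end{proof}

\begin{lemma}[Chebyshev comparison]\label{lem:cheb}
Let $\sigma_1,\dots,\sigma_{K-1}>0$ be such that $f_K$ satisfies the conclusion of Lemma~\ref{lem:trunc}. Then for every $x>0$,
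\begin{equation}\label{eq:prod}
\prod_{j=1}^{K-1}(1+x\sigma_j^2)\le\prod_{j=1}^{K-1}\Big(1+\frac{x}{4K^2\sin^2(\pi j/K)}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let
\[
P(x)=1-\tfrac12f_K(-x)=1+\frac x2\prod_{j=1}^{K-1}(1+x\sigma_j^2).
\]
By hypothesis, for $\theta\in[0,\pi]$,
\[
2P(x)-2\cos\theta=a\prod_{j=1}^K\{x+t_j(\theta)\},
\]
where $a=\prod_j\sigma_j^2$ and $t_j(\theta)\ge0$. Listed in increasing order, the $t_j$ are continuous in $\theta$. In particular, $P$ takes no value in $[-1,1]$ on $\Omega=\mathbb C\setminus(-\infty,0]$.

Using the principal logarithm, define an analytic function on $\Omega$ by
\[
G(x)=\frac{\log a}K+\frac1{K\pi}\int_0^\pi\sum_{j=1}^K\log\{x+t_j(\theta)\}\,d\theta .
\]
For $\gamma>0$ we have $2\cosh\gamma-2\cos\theta=e^\gamma|1-e^{-\gamma+\mathrm i\theta}|^2$, and therefore
\[
\frac1\pi\int_0^\pi\log(2\cosh\gamma-2\cos\theta)\,d\theta=\gamma .
\]
Since $P>1$ on $(0,\infty)$, this shows that $KG=\operatorname{arcosh}P>0$ there. By analytic continuation, $\cosh(KG)=P$ on $\Omega$.

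If $\operatorname{Re}G$ vanished at a point of $\Omega$, then $P$ would lie in $[-1,1]$ at that point. As $\Omega$ is connected, $\operatorname{Re}G>0$ throughout. For $\operatorname{Im}x>0$, $\operatorname{Im}G(x)$ is an average of arguments in $(0,\pi)$. Hence $g=\cosh G$ satisfies
\[
\operatorname{Im}g=\sinh(\operatorname{Re}G)\sin(\operatorname{Im}G)>0
\]
on the upper half-plane. By (F2), $g$ is concave on $(0,\infty)$.

As $x\downarrow0$, $P(x)=1+x/2+O(x^2)$. So $G(x)^2\sim x/K^2$ and $g(x)=1+x/(2K^2)+o(x)$. Concavity now gives $1\le g(x)\le1+x/(2K^2)$ for all $x>0$. The Chebyshev polynomial $T_K$ is increasing on $[1,\infty)$, and $P=T_K(g)$. Consequently
\[
2P(x)-2\le2T_K\Big(1+\frac x{2K^2}\Big)-2 .
\]
The polynomial on the right has derivative $1$ at zero. Its roots, with multiplicity, are $-4K^2\sin^2(\pi j/K)$ for $0\le j<K$. Dividing by $x$ gives \eqref{eq:prod}.
\end{proof}

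\begin{lemma}\label{lem:finite}
For all $N$, all probability vectors $\mu,\nu$ and all $K\ge2$, $\sum_{j<K}s_j(H_{\mu\nu})\le c_K$. Equality holds for $N=K$ and uniform weights.
\end{lemma}

\begin{proof}
The nonzero singular values are those of the matrix
\[
(I-mm^\top)\big[m_i\,\I(i\ge j)\,n_j\big]_{i,j}(I-nn^\top),\qquad m_i=\sqrt{\mu_i},\quad n_j=\sqrt{\nu_j}.
\]
They are unchanged by appending zero weights, and they are continuous in the weights. We may therefore assume that $N\ge\max(K,3)$ and that all weights are positive, so that \eqref{eq:prod} holds. Set $x=t^2$, take logarithms, and integrate using
\[
\int_0^\infty\log(1+t^2\sigma^2)\,\frac{dt}{t^2}=\pi\sigma .
\]
This gives the inequality. The equality case is contained in Lemma~\ref{lem:hill}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
Let $b(y)=\max\{1,\lceil NF_0(y)\rceil\}$. This function is nondecreasing, and under $F_0$ it is uniform on $\{1,\dots,N\}$. Thus
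\begin{equation}\label{eq:sandwich}
\I\{b(y)>b(y')\}\le\I(y>y')\le\I\{b(y)\ge b(y')\},
\end{equation}
and the outer kernels differ on a set of $F_1\otimes F_0$ measure $1/N$.

Centering in both arguments is an orthogonal projection. So the centered upper kernel is within $N^{-1/2}$ of $h_2$ in Hilbert--Schmidt norm. Its nonzero singular values are those of some $H_{\mu\nu}$. Lemma~\ref{lem:finite} gives $\sum_{j<K}\sigma_j\le c_K+(K-1)N^{-1/2}$, and we let $N\to\infty$. In the stated equality case, $H$ has the nonzero singular values of $H_{\mu\nu}$ with $N=K$ and uniform weights.
\end{proof}

Since $c_K$ is the maximum of a sum of $K-1$ nonnegative terms from the same sequence, it is nondecreasing in $K$.

\subsection{Proofs for Equal Event Rates}\label{app:main}

With equal event rates, $F_d=\sum_kw_kF_{dk}$. Define $A:L^2_0(F_1)\to L^2_0(w)$ and $B:L^2_0(F_0)\to L^2_0(w)$ by
\[
(Au)(k)=\int u\,dF_{1k},\qquad(Bv)(k)=\int v\,dF_{0k}.
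\]
The space $L_0^2(w)$ has dimension $K-1$.

\begin{lemma}\label{lem:trace}
Suppose event rates are equal. Then $s_j(A)\le\rho_{1j}$ and $s_j(B)\le\rho_{0j}$. If $\kappa(y,y')$ is a bounded kernel and $H_\kappa$ is the operator of its doubly centered version, then
\[
\sum_kw_k\iint\kappa\,dF_{1k}\,dF_{0k}-\iint\kappa\,dF_1\,dF_0=\tr(AH_\kappa B^*).
\]
\end{lemma}

\begin{proof}
For $\phi\in L^2_0(w)$, Assumptions~\ref{as2} and~\ref{as3} give
\[
(A^*\phi)(Y)=\E\{\phi(S)\mid Y,D=1\}=\E\Big\{\sum_k\phi(k)\pi_k(\bX)\,\Big|\,Y,D=1\Big\}.
\]
The map $\phi\mapsto\sum_k\phi(k)\pi_k(\bX)$ into $L^2$ of the responder population has singular values $\rho_{1j}$, by their definition. Conditional expectation is a contraction, so $s_j(A)\le\rho_{1j}$. The same argument applies to $B$.

Functions of $y$ alone or of $y'$ alone contribute zero to the left side of the identity. We may therefore replace $\kappa$ by its centered version, with singular expansion $\sum_j\gamma_ju_j(y)v_j(y')$. Each $F_{dk}$ has a bounded density with respect to $F_d$, so the expansion can be integrated term by term. The result is $\sum_j\gamma_j\langle Au_j,Bv_j\rangle_w=\tr(AH_\kappa B^*)$.
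\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Put $d_j=\rho_{1j}\rho_{0j}$ for $j<K$ and $d_K=0$. This sequence is nonincreasing. By Lemma~\ref{lem:trace}, (F1) and Theorem~\ref{thm:spec},
\[
|\bar\tau-\tau_0|\le\sum_{j<K}d_j\sigma_j
=\sum_{j<K}(d_j-d_{j+1})\sum_{i\le j}\sigma_i
\le\sum_{j<K}(d_j-d_{j+1})c_{j+1}.
\]
The last sum equals $\sum_{j<K}(c_{j+1}-c_j)d_j$, and it is at most $c_Kd_1$.

(ii) Let $(\sigma_j,u_j,v_j)_{j<K}$ be a real singular system of $H_{\mu\nu}$ for $N=K$ and uniform weights. Let $e_1,\dots,e_{K-1}$ be an orthonormal basis of $L^2_0(w)$. Take $\bX=(Z,U)$ with independent components, where $Z$ is Bernoulli$(p)$ and $U$ is uniform on $\{1,\dots,K\}$. Set $D=Z$ and
\[
\pi_k(1,i)=w_k\Big\{1+\rho_1\sum_je_j(k)u_j(i)\Big\},\qquad
\pi_k(0,i)=w_k\Big\{1+\rho_0\sum_je_j(k)v_j(i)\Big\}.
\]
These sum to one over $k$. They are positive by the Cauchy--Schwarz inequality, because $\rho_1,\rho_0<\rho_*$ and
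\[
\sum_je_j(k)^2=\frac1{w_k}-1,\qquad\sum_ju_j(i)^2=\sum_jv_j(i)^2=K-1 .
\]
Their averages over $i$ are $w_k$, so event rates are equal. Also $\E\{e_j(S)\mid Z=1,U\}=\rho_1u_j(U)$, so all canonical correlations among responders equal $\rho_1$. Likewise those among non-responders equal $\rho_0$.

Given $U=i$, let $Y$ be uniform on $(2i,2i+1)$ for responders and on $(2i-1,2i)$ for non-responders. A responder with $U=i$ outranks a non-responder with $U=j$ exactly when $i\ge j$. Viewing $u_j$ and $v_j$ as functions of $Y$, we have $Au_j=\rho_1e_j$ and $Bv_j=\rho_0e_j$. Lemma~\ref{lem:trace} gives
\[
\bar\tau-\tau_0=\rho_1\rho_0\sum_{j<K}\sigma_j=c_K\rho_1\rho_0 .
\]

Finally, with probability $t\in[0,1]$, redraw the biomarker of a non-responder with $U=1$ uniformly on $(2K+1,2K+2)$. This subtracts $t\Pr(U=1\mid D=0,S=k)$ from $\tau_k$, and hence subtracts $t/K$ from both $\bar\tau$ and $\tau_0$. The gap is unchanged, and $\tau_0=1/2+(1-2t)/(2K)$.
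\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rev}]
For the first claim, apply \eqref{eq:main} to each biomarker. For the second, use $Y$ and $-Y$ in the model just constructed. Then $\Delta_0=(1-2t)/K$ and $\sum_kw_k\Delta_k=\Delta_0+2c_K\rho_1\rho_0$. Take $t$ slightly larger than $1/2$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:variants}]
(a) Add to the extremal model a stratum of mass $\varepsilon$ in which the sampling scores are $w_k$ and $(D,Y)$ has its original mixture law. This multiplies the gap by $(1-\varepsilon)^2$ and $\rho_1\rho_0$ by $1-\varepsilon$.

(b) Let $\bX=(U,U')$ be uniform on $\{1,\dots,K\}^2$, and let $D$ be independent of $(\bX,S)$. For $0<r<\rho_*/\sqrt2$, set
\[
\pi_k(\bX)=w_k\Big[1+\frac r{\sqrt2}\sum_je_j(k)\{u_j(U)+v_j(U')\}\Big].
\]
Then $\rho_1=\rho_0=r$. Generate $Y$ as before, from $U$ for responders and from $U'$ for non-responders. Now $Au_j=Bv_j=re_j/\sqrt2$, so the gap is $c_Kr^2/2$.

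(c) Start from the extremal model with $t=1/2$. In every cohort, move a random fraction $1-m$ of the responders to a new stratum whose biomarker values exceed all others. The gap is multiplied by $m$, $\rho_1$ is multiplied by $\sqrt m$, and $\rho_0$ is unchanged. The new mixture AUC is $1-m/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $\delta_d=F_{d1}-F_{d2}$. By bilinearity,
\[
\bar\tau-\tau_0=w_1w_2\int W\,d\delta_1,\qquad W(y)=\delta_0\{(-\infty,y)\}.
\]
By Assumption~\ref{as3}, $|\delta_d(E)|\le V_d$ for every Borel set $E$. Thus $\sup W-\inf W\le V_0$. Since $\delta_1$ has total mass zero, $|\int W\,d\delta_1|\le V_0V_1$.

For equality, choose a covariate set $E_d$ whose probability given $D=d$ is larger by $V_d$ in cohort 1 than in cohort 2. Let $Y$ be uniform on $(0,1)$, $(1,2)$, $(2,3)$ and $(3,4)$, respectively, on the events
\[
\{D=0,\bX\in E_0\},\quad\{D=1,\bX\in E_1\},\quad\{D=0,\bX\notin E_0\},\quad\{D=1,\bX\notin E_1\}.
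\]
Then $W=V_0$ on $(1,2)$ and $W=0$ on $(3,4)$, so the integral is $V_0V_1$.
\end{proof}

\subsection{Proof for Many Cohorts}\label{app:many}

All implied constants in this section are absolute.

\begin{proof}[Proof of Theorem~\ref{thm:many}(i)]
Let $N\ge2$ and consider the two outer kernels in \eqref{eq:sandwich}. After centering, each has rank at most $N-1$. By Lemma~\ref{lem:finite}, each therefore has singular values summing to at most $c_N$. For the lower kernel, use $\I(i>j)=1-\I(j\ge i)$ and exchange $\mu$ and $\nu$.

By Lemma~\ref{lem:trace} and (F1), the gap of either kernel is at most $c_Nr^2$ in absolute value. Their means under $F_1\otimes F_0$ are within $1/N$ of $\tau_0$. Hence \eqref{eq:sandwich} gives
\[
|\bar\tau-\tau_0|\le c_Nr^2+1/N .
\]
Take $N=\lceil r^{-2}\rceil+1$, and combine this with the bound $c_Kr^2$ of Theorem~\ref{thm:main} and with \eqref{eq:cKasymp}.
\end{proof}

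\begin{proof}[Proof of Theorem~\ref{thm:many}(ii)]
Let $J=\lfloor\min\{(K-1)/2,\,1/(2500r^2)\}\rfloor$. If $J=0$, then $L$ is bounded by an absolute constant. For $C$ large enough, identical cohorts with an uninformative biomarker then suffice. So assume $J\ge1$. In that case
\[
\frac1\pi\sum_{j\le J}\frac1j\ge\frac{\log(J+1)}\pi\ge L-O(1).
\]

\emph{Construction.} We work in $L^2(0,1)$. With the signs from (F3), put $R(y)=\sum_{j\le J}\epsilon_je^{2\pi\mathrm ijy}$ and
\[
\tilde a_k(y)=2r\operatorname{Re}R(y-k/K),\qquad\tilde b_k(y)=-2r\operatorname{Im}R(y-k/K).
\]
Let $\ell(y)=\sqrt3(2y-1)$, which has mean zero and norm one, and set
\[
a_k=\tilde a_k-\langle\tilde a_k,\ell\rangle\ell,\qquad b_k=\tilde b_k-\langle\tilde b_k,\ell\rangle\ell .
\]
These functions are orthogonal to $1$ and to $y$, and $\sum_ka_k=\sum_kb_k=0$. Since $\|\ell\|_1\|\ell\|_\infty=3/2$, (F3) gives $|a_k|,|b_k|\le25r\sqrt J\le1/2$.

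Let $\bX=(Z,U)$ with independent components, where $Z$ is Bernoulli$(1/2)$ and $U$ is uniform on $(0,1)$. Set $D=Z$, $Y=U$ and
\[
\pi_k(1,y)=\frac{1+a_k(y)}K,\qquad\pi_k(0,y)=\frac{1+b_k(y)}K .
\]
The weights and event rates are equal, and the sampling scores lie in the stated range. Both $F_1$ and $F_0$ are uniform, while $F_{1k}$ and $F_{0k}$ have densities $1+a_k$ and $1+b_k$.

\emph{Correlations.} The frequencies $\pm1,\dots,\pm J$ are distinct modulo $K$. So for real $u\in L^2(0,1)$ with Fourier coefficients $\hat u(j)$,
\[
\frac1K\sum_k\langle u,\tilde a_k\rangle^2=r^2\sum_{0<|j|\le J}|\hat u(j)|^2\le r^2\|u\|^2 .
\]
Applying this to $u-\langle u,\ell\rangle\ell$ gives the same upper bound with $a_k$ in place of $\tilde a_k$. Thus $\|A\|\le r$. Among responders $\bX$ and $Y$ determine each other, so $\rho_1=\|A\|\le r$. Likewise $\rho_0\le r$.

\emph{Cohort AUCs.} Write $\mathcal B(u,v)=\int_0^1u(y)\int_0^yv(y')\,dy'\,dy$. This form is antisymmetric on functions of mean zero. Orthogonality to $1$ and $y$ gives $\tau_k=1/2+\mathcal B(a_k,b_k)$. Since $\mathcal B(\ell,\ell)=0$,
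\begin{equation}\label{eq:expand}
\mathcal B(a_k,b_k)=\mathcal B(\tilde a_k,\tilde b_k)
+\langle\tilde a_k,\ell\rangle\,\mathcal B(\tilde b_k,\ell)
-\langle\tilde b_k,\ell\rangle\,\mathcal B(\tilde a_k,\ell).
\end{equation}
Integrating the sines and using orthogonality,
\[
\mathcal B(\tilde a_k,\tilde b_k)=4r^2\sum_{j\le J}\frac1{4\pi j}=\frac{r^2}\pi\sum_{j\le J}\frac1j .
\]
Next, $\int_0^1\ell(y)e^{2\pi\mathrm ijy}\,dy=\sqrt3/(\pi\mathrm ij)$. Summation by parts and (F3) give
\[
\Big|\sum_{j\le J}\frac{\epsilon_je^{\mathrm ij\theta}}j\Big|\le\frac5{\sqrt J}+\sum_{n<J}\frac{5\sqrt n}{n(n+1)}=O(1),
\]
so $\langle\tilde a_k,\ell\rangle$ and $\langle\tilde b_k,\ell\rangle$ are $O(r)$. Finally, $\int_0^y\ell=\sqrt3(y^2-y)$ has Fourier coefficients $O(j^{-2})$, so $\mathcal B(\tilde a_k,\ell)$ and $\mathcal B(\tilde b_k,\ell)$ are $O(r)$. The last two terms of \eqref{eq:expand} are therefore $O(r^2)$, uniformly in $k$, and the result follows.
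\end{proof}

\subsection{Proof for Unequal Event Rates}\label{app:unequal}

\begin{proof}[Proof of Theorem~\ref{thm:unequal}]
Write $q=1-p$ and $q_k=1-p_k$. For a square-integrable function $\xi$ of $(D,Y)$ with mean zero, let $T\xi=\E(\xi\mid S)\in L^2_0(w)$. By Assumptions~\ref{as2} and~\ref{as3}, for $\phi\in L_0^2(w)$,
\[
\langle T\xi,\phi\rangle_w=\E[\xi\,\E\{\phi(S)\mid\bX\}]\le\rho\,\|\xi\|\,\|\phi\|_w .
\]
So $\|T\|\le\rho$, and taking $\xi=D-p$ gives $\eta\le\rho$.

We have $\sum_kw_kp_kq_k=pq(1-\eta^2)$. By \eqref{eq:hoeff}, $pq(1-\eta^2)(\bar\tau-\tau_0)=\mathcal E_1+\mathcal E_2$, where
\begin{align*}
\mathcal E_1&=\sum_kw_kp_kq_k\Big(\int h_1\,dF_{1k}+\int h_0\,dF_{0k}\Big),\\
\mathcal E_2&=\sum_kw_kp_kq_k\iint h_2\,dF_{1k}\,dF_{0k}.
\end{align*}

Note that $p_k\int h_1\,dF_{1k}=T(Dh_1)(k)$ and $q_k\int h_0\,dF_{0k}=T\{(1-D)h_0\}(k)$. Both have $w$-mean zero, so
\[
\mathcal E_1=\sum_kw_k(p_k-p)\,T\{(1-D)h_0-Dh_1\}(k).
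\]
Orthogonality in \eqref{eq:hoeff} gives $\|h_1\|^2+\|h_0\|^2\le\tau_0(1-\tau_0)\le1/4$. Hence $(1-D)h_0-Dh_1$ has norm at most $1/2$, and $|\mathcal E_1|\le\sqrt{pq}\,\rho\eta/2$.

For $u\in L^2_0(F_1)$ and $v\in L^2_0(F_0)$, define
\[
\tilde Au=T(Du/\sqrt p),\qquad\tilde Bv=T\{(1-D)v/\sqrt q\}.
\]
Expanding $h_2$ as in Lemma~\ref{lem:trace} gives $\mathcal E_2=\sqrt{pq}\,\tr(H\tilde B^*\tilde A)$. If $u$ and $v$ have norm one, then $\xi=Du/\sqrt p$ and $\zeta=(1-D)v/\sqrt q$ are orthonormal. Therefore
\[
|\langle\tilde Au,\tilde Bv\rangle_w|=\tfrac14\big|\,\|T(\xi+\zeta)\|^2-\|T(\xi-\zeta)\|^2\big|\le\rho^2/2 .
\]
Thus $\tilde B^*\tilde A$ has norm at most $\rho^2/2$ and rank at most $K-1$. By (F1) and Theorem~\ref{thm:spec}, $|\mathcal E_2|\le\sqrt{pq}\,c_K\rho^2/2$. Adding the two bounds proves the inequality.

For equality, use the model of Theorem~\ref{thm:main}(ii) with $\rho_1=\rho/\sqrt{2p}$ and $\rho_0=\rho/\sqrt{2q}$. Both are below $\rho_*$ when $\rho$ is small. In that model $\eta=0$, and every unit vector $\phi\in L^2_0(w)$ satisfies
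\[
\E[\E\{\phi(S)\mid\bX\}^2]=p\rho_1^2+q\rho_0^2=\rho^2 .
\]
So the maximal correlation of $\bX$ and $S$ is $\rho$, and the gap is $c_K\rho_1\rho_0=c_K\rho^2/(2\sqrt{pq})$.
\end{proof}

\end{document}
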